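\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}

\title{Multitask Online Learning with Agent-Level Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multitask online convex optimization on a network whose messages must hide the \emph{entire} loss sequence of every agent. Losses and activations come from an oblivious adversary, no party is trusted, and agent $i$ chooses its own level $\epsilon_i\le1$ of pure differential privacy. Bounds derived from loss-level privacy become linear in the horizon $T$ under this requirement. We show that collaboration survives. Let $n$ be the largest number of agents whose $\epsilon_i^2$ sum to at most the dimension $d$. On a clique or a star with $N$ agents and task variance $\sigma^2$, the minimax regret for convex Lipschitz losses is $\sqrt{(n+\sigma^2(N-1))T}$, up to logarithmic factors, in every fixed dimension. The dependence on $d$ is polynomial, and the formula is tight in $d$ too for linear losses and comparators of norm at most $1/2$. Sharing then starts to help at $\epsilon\approx\sqrt{d/N}$. Our upper and lower bounds extend to all graphs, and for a common task they match on forests and unit disk graphs. Against an adaptive adversary, the benefit of sharing disappears.
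\end{abstract}

\section{INTRODUCTION}

Agents that solve similar online learning problems can lower their regret by exchanging information. In medicine or recommendation an agent is typically a person, and all of its losses describe that person. The messages should then hide the agent's whole history. In this work we ask whether such messages can still be useful when nothing is assumed about how the losses are generated.

Without communication, $N$ agents suffer regret of order $\sqrt{NT}$ over $T$ rounds. On a clique, \citet{mtomd} reduce this to $\sqrt{(1+\sigma^2(N-1))T}$, where $\sigma^2$ is the variance of the tasks. \citet{buzz} extend the result to arbitrary networks and give a private variant. Its privacy cost is polylogarithmic in $T$, so the privacy level below which sharing is useless tends to zero as $T$ grows. They leave agent-specific privacy levels open. Their notion of privacy, however, protects \emph{one} loss. Protecting all $T_i$ losses of agent $i$ by group privacy means dividing $\epsilon$ by $T_i$, which pushes their bound above $T$. The usual remedy is that a sum of $T_i$ independent samples deviates from its mean by only about $\sqrt{T_i}$. Adversarial losses have no such concentration.

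We show that concentration is not needed. The price of privacy in a set $S$ of agents is governed by
\begin{equation}\label{eq:n}
n(S)=\max\Big\{|S'| : S'\subseteq S,\ \sum_{i\in S'}\epsilon_i^2\le d\Big\},
\end{equation}
which equals $\min\{|S|,\lfloor d/\epsilon^2\rfloor\}$ for a common level $\epsilon$. On a clique or a star, the $1$ in the non-private rate is replaced by $n([N])$ (Corollary~\ref{cor}). In particular, agents with a common task have total regret $\tO(\mathrm{poly}(d)\sqrt T/\epsilon)$ on arbitrary convex losses, however many they are. Theorems~\ref{thm:lin} and~\ref{thm:cvx} give upper bounds for every graph, and Theorem~\ref{thm:low} gives lower bounds. Theorem~\ref{thm:adapt} shows that the adversary must be oblivious.

Two ideas drive the upper bounds. First, if the partial sums of an agent's data are too large to be hidden, then the data are predictable. The agent can bet on them privately, win enough to pay for learning alone, and stop reporting. Second, the noise needed for privacy is so large that adding it to a prediction can cost linear regret on curved losses. We use noisy messages to \emph{reweight} a cloud of candidate predictions. The loss of a mixture is linear in its weights, so the noise averages out.

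\subsection{Related works}

\textbf{Private online learning.} \citet{agarwal}, \citet{asi}, \citet{gao} and \citet{buzz} protect a single loss. \citet{asi} separate oblivious from adaptive adversaries in that model.

\textbf{User-level privacy.} \citet{levy} showed that the privacy error decreases with the square root of the number of samples per user. Later work covers stochastic convex optimization \citep{asiliu,lowy}, continual mean estimation \citep{george}, and the local model \citep{kent,zhao}. These rates rely on independent samples. \citet{hu} and \citet{aliak} study batch multitask learning in which, as here, a user's own model may depend freely on its own data. We know of no published regret bound that improves on $\sqrt{NT}$ for adversarial convex losses under user-level local privacy.

\textbf{Techniques.} We use tree aggregation \citep{dwork,chan}, and stop an agent's reports in the spirit of individual privacy filters \citep{fz}. The private bet is Prod with an unbalanced prior \citep{evendar,sani}. Personalization by Moreau envelopes appears in \citet{dinh}. Convex lower estimates and Gaussian estimates of gradients and Hessians are familiar from bandit convex optimization \citep{bubeck,lattimore}. Theorem~\ref{thm:low} adapts the Fisher information method of \citet{barnes}.

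\section{PROBLEM SETTING}

\paragraph{Setting.}
We use the protocol of \citet{buzz}. The agents are the vertices $[N]$ of an undirected graph $G$, and $\mathcal N_j$ is the closed neighborhood of $j$. The decision set $\X$ is the Euclidean unit ball of $\R^d$. An oblivious adversary fixes agents $i_1,\dots,i_T$ and convex $1$-Lipschitz losses $\ell_1,\dots,\ell_T$ on $\X$. The horizon $T$ is known. In round $t$, agent $i_t$
\begin{enumerate}
\item may fetch messages from its neighbors,
\item predicts $x_t\in\X$, pays $\ell_t(x_t)$, and observes $\ell_t$,
\item may send messages to its neighbors.
\end{enumerate}
The regret against $U=(U_1,\dots,U_N)\in\X^N$ is $R_T(U)=\sum_t\big(\ell_t(x_t)-\ell_t(U_{i_t})\big)$. Agent $i$ is active $T_i$ times. For $S\subseteq[N]$, let $T_S=\sum_{i\in S}T_i$ and let $\bar U_S$ be the average of $(U_i)_{i\in S}$. The task variance in $S$ is $\sigma_S^2=\frac1{|S|-1}\sum_{i\in S}\|U_i-\bar U_S\|^2$, or $0$ if $|S|=1$. The notation $\tO$ hides absolute constants and powers of $\ln(2dNT)$.

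Agents use independent private coins, and messages take countably many values. The \emph{transcript} $\Pi$ is the list of all messages on all edges.

\begin{definition}\label{def:dp}
Let $\epsilon_1,\dots,\epsilon_N\in(0,1]$. An algorithm is \emph{agent-level private} if, for every activation sequence, every agent $i$, every two loss sequences $\ell,\ell'$ that differ only in rounds where $i$ is active, and every $\pi$,
\[
\mathbb P(\Pi=\pi\mid\ell)\le e^{\epsilon_i}\,\mathbb P(\Pi=\pi\mid\ell').
\]
\end{definition}

\begin{remark}[Comparison to \citealp{buzz}]
Definition~\ref{def:dp} implies their loss-level privacy with $\epsilon=\max_i\epsilon_i$. In both notions the activations are not protected, and an agent's own predictions are not published. They assume gradient feedback, while we let an agent see its own loss function, as in \citet{coop}. The two feedback models agree on linear losses.
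\end{remark}

\paragraph{Preliminaries.}
Our bounds involve two graph parameters.

\begin{definition}
A \emph{cluster} is a nonempty subset of some $\mathcal N_j$, and $j$ is its \emph{hub}. We let $\gamma_\epsilon(G)$ be the minimum of $\sum_{S\in\mathcal P}n(S)$ over partitions $\mathcal P$ of $[N]$ into clusters.

Call two agents of a set $J$ \emph{linked} if their distance in $G$ is at most $2$. We let $\alpha_\epsilon(G)$ be the largest size of a set $J$ such that $\sum_{i\in J'}\epsilon_i^2\le d$ for every connected component $J'$ of $J$ under this relation.
\end{definition}

When $d=1$ and all $\epsilon_i=1$, these are the domination number $\gamma(G)$ and the twice-independence number $\alpha_2(G)$, which appear in the non-private upper and lower bounds of \citet{buzz}. As for their bound in $\gamma(G)$, we assume that each agent is told its hub.

\section{ALGORITHM AND ANALYSIS}\label{sec:alg}

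Clusters work separately. In a cluster $S$, the $n(S)$ agents with the smallest $\epsilon_i$ learn alone. By \eqref{eq:n}, all others have $\epsilon_i^2>d/(n(S)+1)$, so they can use a common level. It therefore suffices to treat the \emph{basic problem}: one cluster, one level $\epsilon\le1$, and at most $T$ rounds. Appendix~\ref{app:red} details this reduction. We put $L=\lceil10\ln(2dT)\rceil$.

\subsection{A Private Betting Scheme}

Both of our algorithms use the same subroutine. Its parameters are a dimension $D\le2d^2$, a stake $\kappa\in[1/(8L),1/4]$, and a threshold $\Gamma$. In each round the active agent is either \emph{in} or \emph{out}. If it is in, it places a public bet $\xi_t\in\R^D$ and a private bet $y_t\in\R^D$, both of norm at most $\kappa$. It then obtains a \emph{report} $v_t\in\R^D$ of norm at most $1$, which is a function of its own losses and of the messages it has received. If it is out, $v_t=0$. Sections~\ref{sec:lin} and~\ref{sec:cvx} say how bets become predictions and how losses become reports.

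\paragraph{Leaving.}
Each agent cuts its own activations into \emph{epochs} of lengths $m=1,2,4,\dots$, and is in at the start of each. The lengths of the epochs that agent $i$ starts sum to at most $2T_i$. Index the activations of one epoch by $r=1,\dots,m$. The \emph{blocks} are the dyadic subintervals of $[m]$, so each $r$ lies in at most $L$ blocks. Let $v_I(r)$ be the sum of the reports with index in $I\cap[r]$, and set
\[
Q_r=\sum_{\text{blocks }I}\|v_I(r)\|^2,\qquad B_m=1600L^3m .
\]
As soon as $Q_r>B_m$, the agent \emph{leaves}: it is out for the rest of the epoch. While out, it runs projected gradient descent on its own losses from the origin with step $1/\sqrt m$, which has regret at most $\sqrt m$.

\paragraph{Private bet.}
While in, the agent uses
\[
q_r=\frac{\sum_{I\ni r}v_I(r-1)}{\sqrt{LB_m}},\qquad
Z_r=\frac1T\prod_{r'\le r}\Big(1+\frac{\ip{v_{r'}}{q_{r'}}}{2\sqrt m}\Big),\qquad
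y_r=-\frac{\kappa Z_{r-1}}{1+Z_{r-1}}\,q_r .
\]
Since $Q_{r-1}\le B_m$, Cauchy--Schwarz gives $\|q_r\|\le1$. This bet risks almost nothing, and it pays for leaving.

\begin{lemma}\label{lem:leave}
In every epoch, $Q_r\le4B_m$ for all $r$, and
\[
\sum_{r\ \mathrm{in}}\ip{v_r}{y_r}+\sqrt m\;\mathbb I\{\text{the agent leaves}\}\le\frac{\sqrt m}T .
\]
\end{lemma}

\begin{proof}
The first claim holds because $\sqrt{Q_r}\le\sqrt{Q_{r-1}}+\sqrt L$, and $Q_r$ is constant after leaving. Next,
\[
\frac{1+Z_r}{1+Z_{r-1}}=1-\frac{\ip{v_r}{y_r}}{2\kappa\sqrt m}.
\]
Let $r^*$ be the last index at which the agent is in. Taking logarithms and summing gives
\[
\sum_{r\le r^*}\ip{v_r}{y_r}\le2\kappa\sqrt m\,\big(1/T-\ln(1+Z_{r^*})\big).
\]
This suffices if the agent does not leave. Otherwise, expanding the squares gives $B_m<Q_{r^*}\le2\sqrt{LB_m}\sum_{r\le r^*}\ip{v_r}{q_r}+Lm$, so $\sum_{r\le r^*}\ip{v_r}{q_r}\ge10L\sqrt m$. As $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\ln Z_{r^*}\ge5L-\ln T-1/4\ge4L\ge1/(2\kappa)$.
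\end{proof}

\paragraph{Messages.}
Let $\tau_m=32L\sqrt{B_m}/\epsilon$. When a block $I$ ends, the agent sends the hub two vectors in $\{\pm1\}^D$, called the \emph{first} and \emph{second copy}. It does so whether it is in or out. The signs are drawn independently, and each vector has mean $v_I/\tau_m$, where $v_I$ is the sum of the reports in $I$. There is one safeguard. The agent tracks $\sum\ln(1+o\mu)$ over the signs $o$ it has sent, where $\mu$ is the mean with which $o$ was drawn. Once this sum exceeds $\epsilon/4$ in absolute value, all its later signs have mean zero.

\paragraph{Public bet.}
The past activations of an agent split into one block per finished epoch and at most $L$ finished blocks of the current epoch. The hub adds up the sign vectors of these blocks, each multiplied by its $\tau_m$, over all agents. This gives two estimates of $P_t=\sum_{t'\le t}v_{t'}$, namely $\hat P_t$ from the first copy and $\tilde P_t$ from the second.

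The first copy defines \emph{phases}. Let $t_1=0$. Phase $k$ starts after round $t_k$, and ends at the first round $t_{k+1}$ with $\|\hat P_{t_{k+1}}-\hat P_{t_k}\|\ge\Gamma$, or at the last round. Let $K$ be the number of phases, and
\[
V_k=P_{t_{k+1}}-P_{t_k},\qquad\hat V_k=\hat P_{t_{k+1}}-\hat P_{t_k}.
\]
The second copy defines the bet. In phase $k$, the active agent fetches $\xi_t$, the projection of $-\frac\kappa{2\Gamma}(\tilde P_{t-1}-\tilde P_{t_k})$ onto the ball of radius $\kappa$.

\begin{lemma}\label{lem:bet}
Let $\zeta=2L\tau_1\sqrt{DT}=\tO(\sqrt{DT}/\epsilon)$.
\begin{enumerate}
\item Whatever its losses and incoming messages, an agent sends any given sequence of $M$ signs with probability between $2^{-M}e^{-\epsilon/2}$ and $2^{-M}e^{\epsilon/2}$. Here $M$, its total number of signs, depends only on the activations.
\item Suppose that $\Gamma\ge8\zeta$ and that the reports do not depend on the second copy. There are an event $\mathcal E$ of probability at least $1-T^{-2}$ and a random variable $\Xi$ with $\E[\Xi\,\mathbb I_{\mathcal E}]\le1$ such that, on $\mathcal E$, we have $\|\hat V_k-V_k\|\le2\zeta$ and $\|\hat V_k\|\le2\Gamma$ for all $k$, and
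\begin{equation}\label{eq:bet}
R^{\mathrm{out}}(U)+\sum_{t\ \mathrm{in}}\ip{v_t}{\xi_t+y_t}\le2\Gamma-\frac{\kappa\Gamma}8K+\Xi .
\end{equation}
Here $R^{\mathrm{out}}(U)$ is the regret over the out rounds.
\end{enumerate}
\end{lemma}

Thus every phase brings a surplus of $\kappa\Gamma/8$. We spend it on a slow learner at the hub that moves once per phase.

\subsection{Linear Losses}\label{sec:lin}

Let $\ell_t=\ip{g_t}\cdot$. We take $D=d$, $\kappa=1/4$ and $\Gamma=128\zeta$. In phase $k$, an agent that is in predicts $x_t=c_k+\xi_t+y_t$ and reports $v_t=g_t$. The hub starts from $c_1=0$, and lets $c_{k+1}$ be the projection of $c_k-\hat V_k/(128\Gamma)$ onto the ball of radius $1/2$.

\begin{theorem}\label{thm:lin}
For every graph, partition $\mathcal P$ into clusters, and levels $\epsilon_i$, there is an agent-level private algorithm such that, for all linear losses and all $U$ with $\max_i\|U_i\|\le1/2$,
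\[
\E[R_T(U)]=\tO\Big(\sum_{S\in\mathcal P}\sqrt{n(S)+\sigma_S^2(|S|-1)}\,\sqrt{T_S}\Big).
\]
\end{theorem}

The algorithm has no component devoted to task differences. An agent whose gradients pull strongly in its own direction leaves, and Lemma~\ref{lem:leave} covers the cost.

\subsection{Convex Losses}\label{sec:cvx}

For nonlinear losses the gradient at $c_k+\xi_t+y_t$ depends on the noise in $\xi_t$, so Lemma~\ref{lem:bet} would not apply. We need a different way to place the bets.

Extend each loss to $\R^d$ by $\ell_t(x)=\min_{x'\in\X}\big(\ell_t(x')+\|x-x'\|\big)$. The extension is convex and $1$-Lipschitz, and projecting onto $\X$ does not increase it. For now, suppose we know a bound $A\ge1$ on $\min_{u\in\X}\sum_i\|U_i-u\|^2$. With $c_0$ the absolute constant of \eqref{eq:borell}, set
\begin{gather*}
D=d+d^2,\qquad\kappa=\frac1{8L},\qquad s=\frac{c_0\kappa}{2\sqrt d},\qquad\theta=\frac{5\zeta}{c_0s},\\
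\Gamma=\frac{192\,d\theta}\kappa+\frac{\sqrt{AT}}d,\qquad\Delta=\frac{288\,\Gamma}{\kappa c_0^2s^2},\qquad\eta=\frac{8A}{\kappa\Gamma}.
\end{gather*}

\paragraph{Hints.}
The hub keeps a continuous convex function $M_k$ on $\X$, with $M_1=0$. Let $c_k$ and $\Sigma_k$ be the mean and covariance of the density $p_k\propto e^{-M_k/\Delta}$ on $\X$. The active agent fetches $(k,c_k,\Sigma_k)$ and forms the random \emph{hint}
\[
Y_k=c_k+s\Sigma_k^{1/2}W,\qquad W\text{ standard Gaussian in }\R^d.
\]
The variable $W$ only appears inside integrals, written $\E_W$.

\paragraph{Predictions and reports.}
Let $F_t$ be the sum of the losses of $i_t$ over its earlier in rounds of the current phase. Define
\[
\Lambda_t(u)=\min_{x\in\R^d}\Big(F_t(x)+\frac{\|x-u\|^2}{2\eta}\Big),
\]
and let $\prox_t(u)$ be the minimizer. This is the agent's personalized response to the hint $u$. Let $\Lambda_t^+$ be the same function with $F_t+\ell_t$ in place of $F_t$, and $\phi_t=\Lambda_t^+-\Lambda_t$. We use the features $\varphi(w)=(w,\,ww^\top-I)\in\R^D$. With $\omega_t=\ip{\xi_t+y_t}{\varphi(W)}$, an agent that is in predicts and reports
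\[
x_t=\mathrm{Proj}_\X\Big(\frac{\E_W[(1+\omega_t)_+\prox_t(Y_k)]}{\E_W[(1+\omega_t)_+]}\Big),\qquad v_t=\E_W[\phi_t(Y_k)\,\varphi(W)].
\]

\paragraph{Update at the hub.}
Let $z_k(u)=\Sigma_k^{-1/2}(u-c_k)$ and $\rho_k=(M_k-\min_\X M_k)/\Delta$. At the end of phase $k$, the hub writes $\hat V_k=(\hat g,\hat H)$ and sets
\[
\hat f_k=\frac{\ip{\hat g}{z_k}+\kappa\|\hat Hz_k\|}s-2\tr\hat H,\qquad M_{k+1}=M_k+\hat f_k-\theta(\rho_k+4d).
\]
Up to a constant and the noise, $\hat f_k$ is a lower estimate of the loss of each hint during the phase. The last term absorbs the noise, even far from $c_k$. It preserves convexity because $\theta\le\Delta$.

\begin{theorem}\label{thm:cvx}
For every graph, partition $\mathcal P$ into clusters, and levels $\epsilon_i$, there is an agent-level private algorithm such that, for all convex $1$-Lipschitz losses and all $U\in\X^N$,
\[
\E[R_T(U)]=\tO\Big(\sum_{S\in\mathcal P}\Big(d^4\sqrt{n(S)}+d\sqrt{\sigma_S^2(|S|-1)}\Big)\sqrt{T_S}\Big).
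\]
The algorithm knows neither the variances nor the activation counts.
\end{theorem}

For a common task, that is $U_1=\dots=U_N$, the best partition gives regret $\tO(d^4\sqrt{\gamma_\epsilon(G)T})$.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:low}
Let $G$ be any graph and $T\ge N$. For every agent-level private algorithm there are activations, linear losses, and a point $u$ with $\|u\|\le1/2$ such that
\[
\E[R_T(u,\dots,u)]\ge\tfrac1{150}\sqrt{\alpha_\epsilon(G)\,T}.
\]
\end{theorem}

The \emph{minimax regret} is the infimum, over agent-level private algorithms, of the supremum of $\E[R_T(U)]$ over activations, losses and comparators.

\begin{corollary}\label{cor}
Let $T\ge N$ and $\nu\in[0,1]$. Consider either convex losses and comparators in $\X$, with $d$ fixed, or linear losses and comparators of norm at most $1/2$, with $d$ arbitrary. Up to logarithmic factors:
\begin{enumerate}
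\item if some vertex is adjacent to all others, the minimax regret over comparators with $\sigma^2_{[N]}\le\nu^2$ is $\sqrt{\big(n([N])+\nu^2(N-1)\big)T}$;
\item if $G$ is a forest or a unit disk graph, the minimax regret for a common task is $\sqrt{\gamma_\epsilon(G)\,T}$.
\end{enumerate}
\end{corollary}

If all agents use a level $\epsilon\le\sqrt{d/N}$, then $\alpha_\epsilon(G)=N$. Sharing then gains at most a constant factor, on every graph and at every horizon $T\ge N$. Above this threshold, the first claim gives the rate $\sqrt{dT}/\epsilon$ for a common task.

\section{ADAPTIVE ADVERSARIES}\label{sec:adapt}

Lemma~\ref{lem:bet} needs the losses to be independent of the noise. No other algorithm avoids this.

\begin{theorem}\label{thm:adapt}
Let $G$ be any graph, $d=1$, and $T$ a multiple of $N$. For every agent-level private algorithm, an adversary who sees the messages exchanged before each prediction can choose linear losses so that
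\[
\E\Big[\max_{u\in\X}R_T(u,\dots,u)\Big]\ge\tfrac13\sqrt{NT}-2N^2 .
\]
\end{theorem}

On a clique with $\epsilon_i=1$ and $T\gg N^3$, the optimal regret for a common task is thus $\tO(\sqrt T)$ against oblivious adversaries and of order $\sqrt{NT}$ against adaptive ones.

\section{CONCLUSION}

Agents can hide their whole histories from each other and still learn together on adversarial convex losses. Three questions remain. (1)~For general convex losses our bounds differ by a factor of up to $d^4$. (2)~For general graphs we leave a gap between $\alpha_\epsilon$ and $\gamma_\epsilon$, which parallels the gap between $\alpha_2$ and $\gamma$ in \citet{buzz}. (3)~The convex algorithm uses exact integrals, and we have not studied its running time.

\appendix
\section{Technical Proofs (Results from Section \ref{sec:alg})}

\subsection{Proof of Lemma \ref{lem:bet}}

An agent has at most $L$ epochs. By Lemma~\ref{lem:leave}, the means of its signs always satisfy
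\begin{equation}\label{eq:mu}
\sum\mu^2\le L\cdot\frac{2\cdot4B_m}{\tau_m^2}=\frac{\epsilon^2}{128L}.
\end{equation}
Hence each term $\ln(1+o\mu)$ is at most $\epsilon/4$ in absolute value, and the safeguard keeps their sum in $[-\epsilon/2,\epsilon/2]$. A sequence of $M$ signs has probability $2^{-M}\prod(1+o\mu)$. This proves the first claim.

For the second claim, consider the run without the safeguard, driven by the same random numbers. Let $\mathcal E$ be the event that in this run no agent's sum ever leaves $[-\epsilon/4,\epsilon/4]$, and that $\|\hat P_t-P_t\|\le\zeta$ and $\|\tilde P_t-P_t\|\le\zeta$ for all $t$. On $\mathcal E$ the two runs coincide.

\emph{Probability of $\mathcal E$.} For each agent, $\sum(o\mu-\mu^2)$ is a martingale whose increments lie in intervals of length $2|\mu|$. By Hoeffding's lemma, Ville's inequality and \eqref{eq:mu}, it stays within $\pm\epsilon/8$ except with probability $2e^{-L}$. It differs from $\sum\ln(1+o\mu)$ by at most $\sum\mu^2\le\epsilon/8$.

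Each coordinate of $\hat P_t-P_t$ or $\tilde P_t-P_t$ is a sum of martingale differences $\tau_m(o-\mu)$, over a set of blocks fixed by the activations. Over these blocks, $\sum\tau_m^2\le2LT\tau_1^2$. By Azuma's inequality, the coordinate exceeds $2L\tau_1\sqrt T$ in absolute value with probability at most $2e^{-L}$. At most $T$ agents are active, so $\mathbb P(\mathcal E^c)\le(2T+4TD)e^{-L}\le T^{-2}$.

\emph{The bets.} On $\mathcal E$ we have $\|\hat V_k-V_k\|\le2\zeta$ and $\|\hat V_k\|\le\Gamma+1+2\zeta\le2\Gamma$. For $k<K$ we also have $\|V_k\|\ge\Gamma-2\zeta\ge3\Gamma/4$. In phase $k$, $\|\tilde P_{t-1}-\tilde P_{t_k}\|\le\Gamma+4\zeta\le2\Gamma$, so the projection in $\xi_t$ is inactive. In the run without the safeguard, put $e_t=\tilde P_t-P_t$ and
\[
\Xi=-\frac\kappa{2\Gamma}\sum_k\sum_{t\in\text{phase }k}\ip{v_t}{e_{t-1}-e_{t_k}}.
\]
Within phase $k$ we have $2\sum_t\ip{v_t}{P_{t-1}-P_{t_k}}=\|V_k\|^2-\sum_t\|v_t\|^2$. So on $\mathcal E$,
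\[
\sum_{t\text{ in}}\ip{v_t}{\xi_t}\le-\frac{\kappa\Gamma}8(K-1)+\frac{\kappa T}{4\Gamma}+\Xi.
\]
Summing Lemma~\ref{lem:leave} over all epochs gives $R^{\mathrm{out}}(U)+\sum_{t\text{ in}}\ip{v_t}{y_t}\le2$. Since $\Gamma\ge8\sqrt T$, \eqref{eq:bet} follows.

\emph{The noise term.} Condition on the first copy. This fixes all reports and phases, while the signs of the second copy remain independent with the prescribed means. Conditionally, $e_t$ has mean zero and $\E\|e_t\|^2\le\zeta^2$. Hence $\E\,\Xi=0$ and $\E\,\Xi^2\le T^2$. By Cauchy--Schwarz, $\E[\Xi\,\mathbb I_{\mathcal E}]=-\E[\Xi\,\mathbb I_{\mathcal E^c}]\le1$. \qed

\medskip
The regret never exceeds $2T$, so $\mathcal E^c$ contributes at most $2$ to its expectation. We work on $\mathcal E$ in the proofs of Theorems~\ref{thm:lin} and~\ref{thm:cvx}.

\subsection{Reduction to the Basic Problem}\label{app:red}

In a cluster $S$, the $n(S)$ agents that learn alone have total regret $O(\sqrt{n(S)T_S})$. The others, if any, use $\epsilon=\sqrt{d/(n(S)+1)}$. As $T_S$ is unknown, the hub restarts the basic algorithm with horizons $1,2,4,\dots$. Each run uses the level $\epsilon/\lceil\log_2(2T)\rceil$. The square roots of the horizons used sum to $O(\sqrt{T_S})$.

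The transcript is a function of the signs, including those a hub generates for itself. The probability of any outcome of all the signs is a product with one factor per agent and per run. Changing the losses of agent $i$ changes only its own factors. By Lemma~\ref{lem:bet}, their product changes by a factor at most $e^\epsilon\le e^{\epsilon_i}$. The same argument shows that the levels of runs executed in parallel add up.

It remains to prove the following bounds for the basic problem, with $u=\bar U_S$ and $A^*=\sum_i\|U_i-u\|^2\le\sigma_S^2(|S|-1)$:
\begin{align}
\E[R_T(U)]&=\tO\big(\sqrt{dT}/\epsilon+\sqrt{A^*T}\big)&&\text{for Theorem \ref{thm:lin}},\label{eq:blin}\\
\E[R_T(U)]&=\tO\big(d^{9/2}\sqrt T/\epsilon+d\sqrt{A^*T}\big)&&\text{for Theorem \ref{thm:cvx}}.\label{eq:bcvx}
\end{align}

\subsection{Proof of Theorem \ref{thm:lin}}

The predictions lie in $\X$, and the reports do not depend on any signs. Let $P^{(i)}$ be the sum of all reports of agent $i$. Then
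\[
R_T(U)=R^{\mathrm{out}}(U)+\sum_{t\text{ in}}\ip{v_t}{\xi_t+y_t}+\sum_k\ip{V_k}{c_k-u}+\sum_i\ip{P^{(i)}}{u-U_i}.
\]
Since $\|u\|\le1/2$, the standard analysis of gradient descent gives $\sum_k\ip{\hat V_k}{c_k-u}\le16\Gamma+K\Gamma/64$. Replacing $\hat V_k$ by $V_k$ costs at most $2\zeta K=K\Gamma/64$. The two terms in $K$ cancel against \eqref{eq:bet}.

Each epoch is itself a block, so Lemma~\ref{lem:leave} gives $\|P^{(i)}\|\le\sum_{\text{epochs}}2\sqrt{B_m}=\tO(\sqrt{T_i})$. By Cauchy--Schwarz, the last sum is $\tO(\sqrt{A^*T})$. Thus $R_T(U)\le18\Gamma+\Xi+\tO(\sqrt{A^*T})$ on $\mathcal E$, which proves \eqref{eq:blin}. \qed

\subsection{Proof of Theorem \ref{thm:cvx}}

We use three standard facts. Write $\|Y\|_\psi=\inf\{a>0:\E e^{|Y|/a}\le2\}$, which is a norm.

First, by Borell's lemma \citep[Theorem~2.4.6]{bgvv}, there is an absolute constant $c_0\in(0,1]$ such that every log-concave vector $Z$ with mean zero and identity covariance satisfies, for every matrix $H$,
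\begin{equation}\label{eq:borell}
\E\|HZ\|\ge c_0\|H\|_F,\qquad\big\|\,\|HZ\|\,\big\|_\psi\le\|H\|_F/c_0 .
\end{equation}

Second, expanding the exponential shows that $\|Y\|_\psi\le a\le\Delta$ implies $\E e^{-Y/\Delta}\le1-\E Y/\Delta+a^2/\Delta^2$, and hence
\begin{equation}\label{eq:mgf}
-\Delta\ln\E e^{-Y/\Delta}\ge\E Y-a^2/\Delta .
\end{equation}

Third, $\omega=\ip b{\varphi(W)}$ has mean zero and $\|\omega\|_2\le\sqrt2\|b\|$. It is a Gaussian polynomial of degree two, so $\|\omega\|_L\le(L-1)\|\omega\|_2$ by hypercontractivity \citep[Chapter~5]{janson}. If $\|b\|\le2\kappa$, this is less than $1/e$, and
\begin{equation}\label{eq:tail}
\big\|\omega\,\mathbb I\{|\omega|>1\}\big\|_2\le(\E|\omega|^L)^{1/2}\le e^{-L/2}\le\frac1{4T}.
\end{equation}

The next lemma shows that the bets act linearly.

\begin{lemma}\label{lem:round}
In every in round, $\phi_t$ is $1$-Lipschitz, $\|v_t\|\le1$, and
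\[
\ell_t(x_t)\le\E_W\phi_t(Y_k)+\ip{v_t}{\xi_t+y_t}+\frac\eta2+\frac2T .
\]
\end{lemma}

\begin{proof}
Let $x$ and $x^+$ be the minimizers defining $\Lambda_t(u)$ and $\Lambda_t^+(u)$, and $\delta=\|x-x^+\|$. By strong convexity of the two objectives,
\[
\ell_t(x^+)+\frac{\delta^2}{2\eta}\le\phi_t(u)\le\ell_t(x)-\frac{\delta^2}{2\eta}.
\]
Since $\ell_t(x)-\ell_t(x^+)\le\delta$, we get $\delta\le\eta$ and $\ell_t(\prox_t(u))\le\phi_t(u)+\eta/2$. The gradient of $\phi_t$ at $u$ is $(x-x^+)/\eta$, so $\phi_t$ is $1$-Lipschitz.

Let $\phi^0=\phi_t(Y_k)-\E_W\phi_t(Y_k)$. As $\Sigma_k\preceq I$, the Gaussian Poincar\'e inequality gives $\|\phi^0\|_2\le s$. Hence $\|v_t\|\le\sqrt2s\le1$. Write $(1+\omega_t)_+=1+\omega_t+\omega'$. Then $\omega'\ge0$, and $\|\omega'\|_2\le1/T$ by \eqref{eq:tail}. By Jensen's inequality,
\[
\ell_t(x_t)\le\frac\eta2+\E_W\phi_t(Y_k)+\frac{\ip{v_t}{\xi_t+y_t}+\E_W[\omega'\phi^0]}{1+\E_W\omega'}.
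\]
The fraction is at most $\ip{v_t}{\xi_t+y_t}+2/T$.
\end{proof}

Next, two Gaussian moments of a convex function give a global lower bound on it.

\begin{lemma}\label{lem:minor}
Let $h:\R^d\to\R$ be convex and $T$-Lipschitz, and $(g,H)=\E[h(W)\varphi(W)]$. For all $w$,
\[
h(w)\ge\E h(W)+\ip gw+\kappa\|Hw\|-2\tr H-\|w\|-\sqrt d .
\]
\end{lemma}

\begin{proof}
Gaussian integration by parts gives $g=\E\nabla h(W)$ and $H=\E[W\nabla h(W)^\top]$. Let
\[
\beta_w=h(w)-h(W)-\ip{\nabla h(W)}{w-W}\in\big[0,\,2T\|w-W\|\big].
\]
Take a unit vector $e$ with $\ip e{Hw}=\|Hw\|$, and let $\omega=\kappa\ip eW$. Since $\beta_w-\beta_0=h(w)-h(0)-\ip{\nabla h(W)}w$,
\begin{align*}
h(w)-h(0)-\ip gw-\kappa\|Hw\|&=\E[(1+\omega)(\beta_w-\beta_0)]\\
&\ge-2\E\beta_0-\E\big[|\omega|\,\mathbb I\{|\omega|>1\}(\beta_w+\beta_0)\big].
\end{align*}
By Cauchy--Schwarz and \eqref{eq:tail}, the last expectation is at most $\|w\|+\sqrt d$. Finally, $\E\beta_0=h(0)-\E h(W)+\tr H$ and $h(0)\le\E h(W)$. Therefore $h(0)-2\E\beta_0\ge\E h(W)-2\tr H$.
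\end{proof}

The last lemma controls the correction term in the hub's update.

\begin{lemma}\label{lem:rho}
For all $u\in\X$, $c_0\|z_k(u)\|\le\rho_k(u)+3d$. If $X\sim p_k$, then $\|\rho_k(X)\|_\psi\le2d$.
\end{lemma}

\begin{proof}
Drop the index $k$. By log-concavity, $p(\frac{x+u}2)\ge\sqrt{p(x)p(u)}\ge p(x)e^{-\rho(u)/2}$. Let $e$ be a unit vector along $z(u)$. Using \eqref{eq:borell}, the change of variables $x\mapsto\frac{x+u}2$, and Jensen's inequality,
\[
2\ge\E e^{c_0\ip e{z(X)}}\ge2^{-d}\int_\X e^{c_0\ip e{z(x)+z(u)}/2}\,p\big(\tfrac{x+u}2\big)\,dx\ge2^{-d}e^{(c_0\|z(u)\|-\rho(u))/2}.
\]
The first claim follows since $2(d+1)\ln2\le3d$.

Let $\lambda=1/(2d)$ and let $x^*$ minimize $\rho$. Convexity gives $\rho(\lambda x^*+(1-\lambda)x)\le(1-\lambda)\rho(x)$. Hence $\int_\X e^{-(1-\lambda)\rho}\le(1-\lambda)^{-d}\int_\X e^{-\rho}\le2\int_\X e^{-\rho}$, which is the second claim.
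\end{proof}

We now prove \eqref{eq:bcvx}, first assuming $A\ge A^*$. The reports depend only on the losses, the phases, and $(c_k,\Sigma_k)$. They do not depend on the second copy, so Lemma~\ref{lem:bet} applies.

\paragraph{Step 1: the loss of a hint.}
Let $f_k$ be the sum of $\phi_t$ over the in rounds of phase $k$, and $b_k=\E_Wf_k(Y_k)$. For each agent, the $\phi_t$ telescope to the Moreau envelope of the sum of its losses in these rounds. So $f_k$ is convex, although the individual $\phi_t$ need not be. Choosing $x=U_i$ in the envelope of agent $i$ and using $A/(2\eta)=\kappa\Gamma/16$,
\begin{equation}\label{eq:s1}
\sum_kf_k(u)\le\sum_{t\text{ in}}\ell_t(U_{i_t})+\frac{\kappa\Gamma}{16}K .
\end{equation}

\paragraph{Step 2: the hub's function is a lower bound.}
Apply Lemma~\ref{lem:minor} to $h(w)=f_k(c_k+s\Sigma_k^{1/2}w)$, for which $(g,H)=V_k$, at the point $w=z_k/s$. Using $\|\hat V_k-V_k\|\le2\zeta$ and then Lemma~\ref{lem:rho}, we have on all of $\X$
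\[
f_k-b_k\ge\hat f_k-5\zeta\Big(\frac{\|z_k\|}s+\sqrt d\Big)\ge\hat f_k-\theta(\rho_k+4d)=M_{k+1}-M_k .
\]
Hence $M_{K+1}\le F:=\sum_k(f_k-b_k)$ on $\X$.

\paragraph{Step 3: the potential.}
Let $\Phi(M)=-\Delta\ln\big(\frac1{\mathrm{vol}\,\X}\int_\X e^{-M/\Delta}\big)$, so $\Phi(M_1)=0$. For $X\sim p_k$ and $Y=M_{k+1}(X)-M_k(X)$, we have $\Phi(M_{k+1})-\Phi(M_k)=-\Delta\ln\E e^{-Y/\Delta}$. By \eqref{eq:borell} and the choice of $s$,
\[
\E\hat f_k(X)\ge\big(c_0\kappa/s-2\sqrt d\big)\|\hat H\|_F=0 .
\]
Lemma~\ref{lem:rho} gives $\E\rho_k(X)\le2d$, so $\E Y\ge-6d\theta\ge-\kappa\Gamma/32$. As $\|\hat V_k\|\le2\Gamma$,
\[
\|Y\|_\psi\le\frac{2(1+\kappa)\Gamma}{c_0s}+\frac{4\sqrt d\,\Gamma+4d\theta}{\ln2}+2d\theta\le\frac{3\Gamma}{c_0s}\le\Delta .
\]
By \eqref{eq:mgf} and the choice of $\Delta$, each phase lowers $\Phi$ by at most $\kappa\Gamma/16$. Step 2 then gives $\Phi(F)\ge-K\kappa\Gamma/16$.

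Since $F$ is $T$-Lipschitz, it is at most $F(u)+2$ on the set $(1-\frac1T)u+\frac1T\X$. Thus $\Phi(F)\le F(u)+2+\Delta d\ln T$, and
\begin{equation}\label{eq:s3}
\sum_kb_k\le\sum_kf_k(u)+\frac{\kappa\Gamma}{16}K+\Delta d\ln T+2 .
\end{equation}

\paragraph{Step 4: summing up.}
Sum Lemma~\ref{lem:round} over the in rounds, and apply \eqref{eq:bet}, \eqref{eq:s1} and \eqref{eq:s3}. The terms in $K$ cancel, leaving
\[
R_T(U)\le2\Gamma+\Delta d\ln T+\frac{\eta T}2+4+\Xi .
\]
Here $\zeta=\tO(d\sqrt T/\epsilon)$, $\Gamma=\tO(d^{5/2}\sqrt T/\epsilon)+\sqrt{AT}/d$, $\Delta=\tO(d\Gamma)$, and $\eta T=\tO(d\sqrt{AT})$. This is \eqref{eq:bcvx} with $A$ in place of $A^*$.

\paragraph{Step 5: unknown variance.}
Run one instance for each $A=2^j$, $0\le j\le\lceil\log_2N\rceil$, with predictions $x_t^j$. Since $A^*\le N$, one of them has $A^*\le A\le\max\{1,2A^*\}$. Put $\bar x_t^0=x_t^0$ and
\[
\bar x_t^j=\frac{1+a_t^j}2\,\bar x_t^{j-1}+\frac{1-a_t^j}2\,x_t^j,
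\]
and play the last $\bar x_t^j$. The weight $a_t^j\in[-1,1]$ is the prediction of a further instance, with $d=1$ and $A=1$. Its loss is $a\mapsto\ell_t(\frac{1+a}2\bar x_t^{j-1}+\frac{1-a}2x_t^j)$, which is convex and $1$-Lipschitz.

Given the signs of the instances that produce $\bar x^{j-1}$ and $x^j$, these losses are fixed. So the expected regret of $\bar x^j$ against each of these two sequences is $\tO(\sqrt T/\epsilon)$. There are $O(\ln(2N))$ instances, and we divide $\epsilon$ equally among them. This proves \eqref{eq:bcvx}. \qed

\subsection{Proof of Theorem \ref{thm:low}}

We use the \emph{rectangle property} of protocols. The event that a given transcript occurs is an intersection of events, one per agent, each determined by that agent's losses and coins.

Let $J$ attain $\alpha_\epsilon(G)$. Activate each agent of $J$ exactly $m=\lfloor T/|J|\rfloor$ times, and end with zero losses in any remaining rounds. Draw $\mu$ uniformly from $[-1,1]^d$, and put $a=1/(10\sqrt m)$. Given $\mu$, the coordinates of the vectors $\sqrt d\,g_t$ are independent signs, with mean $a\mu_l$ in coordinate $l$. The comparator $u=-\mathrm{sign}(\mu)/(2\sqrt d)$ has expected loss $-a/4$ per round. The learner's expected loss in round $t$ is $a\,\E\ip\mu{x_t}/\sqrt d$.

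Fix $t$, let $i=i_t$, and let $J'$ be the component of $i$. Let $\Pi'$ consist of the messages exchanged in the rounds of $J'$. Distinct components have disjoint closed neighborhoods. So $x_t$ is a function of $\Pi'$ and of the losses and coins of $i$, and it does not depend on losses outside $J'$.

Fix $\mu$. Let $s_j$ be the gradient in $\mu$ of the log-likelihood of the losses of agent $j$. It has mean zero and covariance at most $\lambda I$, where $\lambda=ma^2/(1-a^2)\le1/99$. Let $\bar s_j=\E_\mu[s_j\mid\Pi']$. By the rectangle property, the pairs (losses, coins) of different agents are independent given $\Pi'$. By privacy, the conditional law of the losses of $j$ has density in $[e^{-\epsilon_j},e^{\epsilon_j}]$ with respect to their unconditional law. Cauchy--Schwarz along the direction of $\bar s_j$ gives
\[
\|\bar s_j\|^2\le\lambda(e^{\epsilon_j}-1)^2\le3\lambda\epsilon_j^2 .
\]
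For $j\ne j'$, conditional independence gives $\E_\mu\ip{\bar s_j}{\bar s_{j'}}=\E_\mu\ip{s_j}{s_{j'}}=0$. Since $\sum_{j\in J'}\epsilon_j^2\le d$, the vector $\bar s=s_i+\sum_{j\in J'\setminus\{i\}}\bar s_j$ satisfies $\E_\mu\|\bar s\|\le(1+\sqrt3)\sqrt{\lambda d}$.

Conditioning on $\Pi'$ and on the losses and coins of $i$ gives $\partial_{\mu_l}\E_\mu x_{t,l}=\E_\mu[x_{t,l}\sum_{j\in J'}s_{j,l}]=\E_\mu[x_{t,l}\,\bar s_l]$. Integrating by parts in $\mu_l$,
\[
|\E\ip\mu{x_t}|=\Big|\E\sum_l\frac{1-\mu_l^2}2\,x_{t,l}\,\bar s_l\Big|\le\frac12\E\|\bar s\|\le0.14\sqrt d .
\]
So each round adds at least $a/10$ to the expected regret. The total is at least $|J|\sqrt m/100\ge\sqrt{|J|T}/150$. Some realization of $\mu$ and the losses attains at least this average. \qed

\subsection{Proof of Corollary \ref{cor}}

For the first claim, the upper bounds follow by taking $\mathcal P=\{[N]\}$. Since $\alpha_\epsilon(G)\ge n([N])$, Theorem~\ref{thm:low} gives the first term of the lower bound. The second term holds even without privacy \citep{mtomd}. Give each agent $m=\lfloor T/N\rfloor$ gradients $\pm e_1$ with independent fair signs, and let $U_i=\pm\frac\nu2e_1$ with the better sign. Then $\sigma_{[N]}^2\le\nu^2$, and Khintchine's inequality gives expected regret at least $\frac\nu2N\sqrt{m/2}\ge\frac\nu4\sqrt{NT}$.

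For the second claim, it suffices to show $\gamma_\epsilon(G)\le16\,\alpha_\epsilon(G)$. Suppose that the clusters of a partition can be given $k$ colors, so that distinct clusters of the same color are at distance at least $3$. In each cluster of one color, choose a set attaining \eqref{eq:n}. The union of these sets is feasible for $\alpha_\epsilon(G)$. Hence $\gamma_\epsilon(G)\le k\,\alpha_\epsilon(G)$.

In a rooted forest, take as clusters the individual roots and the sets of siblings, colored by depth modulo $3$. In a unit disk graph, take the cells of a grid of side $0.7$, colored by their two coordinates modulo $4$. Each cell is a clique, and distinct cells of the same color are more than $2$ apart. \qed

\section{Technical Proofs (Results from Section \ref{sec:adapt})}

\subsection{Proof of Theorem \ref{thm:adapt}}

Use $m=T/N$ \emph{sweeps}, each activating every agent once, and independent fair signs $\chi_1,\dots,\chi_m$. Let $\Pi_t$ be the transcript up to the prediction in round $t$. Let $\bar x_t$ be the conditional mean of $x_t$ given $\Pi_t$ and the past losses of $i_t$. By the rectangle property, conditioning also on $\chi$ does not change it. In sweep $j$ the adversary plays
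\[
g_t=\frac{\chi_j}2+p_t,\qquad p_t=\frac{\bar x_t-w_t}4,\qquad w_{t+1}=w_t+\frac{p_t}N,\qquad w_1=0 .
\]
By induction $|w_t|\le1$, so $|g_t|\le1$. Since $\sum_tp_t=Nw_{T+1}$, the best comparator has expected loss
\[
-\E\Big|\sum_tg_t\Big|\le-\frac N2\sqrt{m/2}+N .
\]
It remains to show that the learner's expected loss is at least $-N^2$.

The past losses of $i_t$ belong to earlier sweeps. So by induction, $\bar x_t$ and $w_t$ are functions of $(\chi_{<j},\Pi_t)$. Let $b_t=\E[\chi_j\mid\chi_{<j},\Pi_t]$. Let $w^{(j)}$ be the value of $w$ at the start of sweep $j$, which is independent of $\chi_j$. The learner's expected loss is then
\[
\E\sum_t\Big(p_t\bar x_t+\frac12b_t\big(\bar x_t-w^{(j)}\big)\Big).
\]
View $p$ and $b$ as vectors in $\R^T$. We have
\[
\sum_tp_t\bar x_t=4\|p\|^2+\frac N2w_{T+1}^2-\frac{\|p\|^2}{2N}\ge\frac72\|p\|^2 .
\]
Moreover, $\bar x_t-w^{(j)}$ equals $4p_t$ plus $1/N$ times the sum of the earlier $p_{t'}$ in the sweep. These numbers form a vector of norm at most $5\|p\|$. So the sum inside the expectation is at least $\frac72\|p\|^2-\frac52\|b\|\|p\|\ge-\frac12\|b\|^2$.

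Given $\chi$, a transcript $\pi$ has the same probability as under the fixed loss sequence determined by $(\chi,\pi)$. Applying privacy to each agent in turn, this is at most $e^N$ times its probability under zero losses. So the mutual information $I(\chi;\Pi)$ is at most $N$. By Pinsker's inequality and the chain rule,
\[
\E\|b\|^2\le2N\sum_jI(\chi_j;\Pi\mid\chi_{<j})\le2N^2 .
\]
The learner's expected loss is therefore at least $-N^2$. \qed

\end{document}
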